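\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\JJ}{\mathbb J}
\newcommand{\LL}{\mathbb L}
\newcommand{\St}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\ep}{\epsilon}
\newcommand{\Lam}{\Lambda}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Reproducing approximate invariant subspaces of structured matrices under structured perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

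\noindent{\bf Abstract.}
Let $A$ be an $n\times n$ matrix of norm at most one in the Jordan or Lie algebra of a unitary orthosymmetric scalar product with Witt index $\kappa$. Suppose that a subspace of dimension $p$ is invariant under $A$ up to a residual $\rho\le1$. We ask how far the matrix and the subspace must be moved to make the invariance exact without losing the structure. With $r=\min\{p,n-p,\kappa\}$, a change of size $13\rho^{1/(r+1)}$ always suffices. For Hamiltonian and skew-Hamiltonian matrices, defined by a real or complex bilinear form, we show that the optimal exponent is exactly $1/(\lfloor r/2\rfloor+1)$ when $r\ge2$, and that no bound independent of $n$ and $p$ decays faster than $1/\log(1/\rho)$. For the other Lie algebras and for sesquilinear forms the exponent is determined within a factor of two. For the remaining Jordan algebras, which include the complex symmetric matrices, we prove that it tends to zero as $r$ grows. Hence a family of these problems has a common H\"older exponent if and only if $r$ is bounded on it.\\

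\noindent{\bf Keywords.} Invariant subspace, structured backward error, Jordan algebra, Lie algebra, Hamiltonian matrix, H\"older exponent

\section{Introduction}

An invariant subspace that has been computed or measured is only approximately invariant. For unstructured matrices this does little harm, since the subspace is exactly invariant under a matrix whose distance from the given one is the norm of the residual \cite{SS}. When the matrix is structured one would like the nearby matrix to be structured too. Structured backward errors of eigenpairs are tabulated by Tisseur \cite{Tis}. Those of invariant pairs are obtained by Adhikari and Alam \cite{AA} from the structured mapping problem, see also \cite{MMT}. Kahan, Parlett and Jiang \cite{KPJ} treat a right and a left subspace of an unstructured matrix simultaneously. In these results the subspaces are held fixed. Byers and Kressner \cite{BK} study the forward problem, namely the first order motion of an invariant subspace under a structured perturbation.

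We use the setting of Ganai and Adhikari \cite{GA}. Let $\K\in\{\R,\C\}$ and $\star\in\{T,*\}$, where $\star=T$ if $\K=\R$. Fix a unitary $H\in\K^{n\times n}$ with $H^\star=\ep_1H$, $\ep_1=\pm1$. The form $y^\star Hx$ is called bilinear if $\star=T$ and sesquilinear if $\star=*$. Put
$$\St=\{A\in\K^{n\times n}: A^\star H=\ep_2HA\},\qquad \ep_2=\pm1 .$$
This is the Jordan algebra $\JJ$ of the form if $\ep_2=1$, and its Lie algebra $\LL$ if $\ep_2=-1$. For a skew-symmetric bilinear form, the elements of $\LL$ are called Hamiltonian and those of $\JJ$ skew-Hamiltonian. The Witt index $\kappa$ is the largest dimension of a subspace on which the form vanishes identically.

Ganai and Adhikari ask for structured perturbations which reproduce a given subspace as an invariant subspace. Their answer is as follows; we have collected the terms of their formula.

\begin{theorem}[{\cite[Proposition 2.5]{GA}, based on \cite{AA}}]\label{thm:GA}
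Let $A\in\St$, let $X\in\K^{n\times p}$ have rank $p$, and let $\Lam\in\K^{p\times p}$. Put $G=X^\star HX$ and $B=X\Lam-AX$. There is $\Delta A\in\St$ with $(A+\Delta A)X=X\Lam$ if and only if
\begin{equation}\label{eq:comp}
G\Lam=\ep_2\Lam^\star G .
\end{equation}
In that case one can take $\Delta A=BX^\dagger+\ep_1\ep_2H^{-1}(HBX^\dagger)^\star(I-XX^\dagger)$.
\end{theorem}

For an approximate invariant pair, (\ref{eq:comp}) holds only approximately. If $G$ is nearly singular, every $\Lam$ that satisfies it may give a large $B$. For instance, take the sesquilinear form with
$$H=\bm{0&1\\1&0},\qquad A=\bm{i&0\\0&-i}\in\JJ,\qquad x=\bm{1\\ \eta},\quad \eta>0 .$$
Then $\|Ax-ix\|=2\eta$. Since $x^*Hx\neq0$, condition (\ref{eq:comp}) allows only real eigenvalues for $x$, so every structured perturbation that makes $x$ an eigenvector has norm at least $1$. Yet $x$ is within $\eta$ of an eigenvector of $A$. An approximate subspace should therefore be allowed to move along with the matrix.

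Let $P_\X$ be the Euclidean orthogonal projector onto a subspace $\X\subset\K^n$. Define
\begin{align*}
\res(A,\X)&=\|(I-P_\X)AP_\X\|,\\
d(A,\X)&=\min\{\|\Delta A\|+\|P_{\X'}-P_\X\|:\ \Delta A\in\St,\ \dim\X'=\dim\X,\ (A+\Delta A)\X'\subset\X'\}.
\end{align*}
The first quantity is the unstructured backward error of $\X$. This leads to the following problem, which we have not found in the literature.\\

\noindent{\bf Problem (P)} \textit{For given $\St$ and $p$, determine the behaviour of}
$$\omega(\rho)=\sup\{d(A,\X): A\in\St,\ \|A\|\le1,\ \dim\X=p,\ \res(A,\X)\le\rho\}$$
\textit{as $\rho\to0$. In particular, find the supremum $\theta$ of the numbers $\alpha$ for which $\omega(\rho)=O(\rho^\alpha)$. Does $\theta$ have a positive lower bound that is independent of $n$ and $p$?}\\

Since (\ref{eq:comp}) is a quadratic equation in $(G,\Lam)$, one might expect $\theta=1/2$. This is false. Throughout the paper put
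$$r=\min\{p,\ n-p,\ \kappa\},\qquad a=\lfloor r/2\rfloor .$$
Our results for $r\ge2$ are summarized in the following table, in which $h\geq 2$ is an integer.
\begin{center}
\begin{tabular}{l|c|l}
form & $\St$ & exponent\\ \hline
skew-symmetric bilinear & $\LL$ or $\JJ$ & $\theta=1/(a+1)$\\
sesquilinear & $\LL$ or $\JJ$ & $1/(r+1)\le\theta\le1/(a+1)$\\
symmetric bilinear & $\LL$ & $1/(r+1)\le\theta\le1/(a+1)$\\
symmetric bilinear & $\JJ$ & $1/(r+1)\le\theta$, and $\theta\le1/h$ if $r\ge5\,(2h-3)!!$
\end{tabular}
\end{center}
In Section 2 we construct the perturbation and the nearby subspace, with an absolute constant in the error bound. In Section 3 we bound $\omega$ from below. The first three rows use the familiar fact that a Krylov matrix can be almost singular although the underlying pair is far from uncontrollable \cite{Pai}. The last row needs a different construction, a list of polynomial vectors in which the vectors of low degree successively determine those of higher degree. Section 4 contains two examples.\\

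\noindent{\bf Notation.} $\|\cdot\|$ is the Euclidean or spectral norm, $X^\dagger$ is the Moore--Penrose inverse, $\mathfrak R(X)$ is the range of $X$, and $e_j$ is the $j$th unit vector. We write $(2h-3)!!=1\cdot3\cdots(2h-3)$. A polynomial of negative degree is zero.

\section{Reproducing a nearby subspace}

We first change $G$ and $\Lam$ so that (\ref{eq:comp}) holds, then find a nearby basis with the new Gram matrix, and finally apply Theorem \ref{thm:GA}. The following lemma provides the second step.

\begin{lemma}\label{lem:gram}
Let $X\in\K^{n\times p}$ have orthonormal columns, and let $E=\ep_1E^\star\in\K^{p\times p}$ satisfy $\|E\|\le\delta<1$. Then there is $X'\in\K^{n\times p}$ with $X'^\star HX'=X^\star HX+E$ and $\|X'-X\|\le\delta$.
\end{lemma}

\begin{proof}
The matrix $Y=H^*(X^\star)^*$ has orthonormal columns and $X^\star HY=I$. Put $F=Y^\star HY$. For $Z=\ep_1Z^\star$ we have
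$$(X+YZ)^\star H(X+YZ)=X^\star HX+2Z+Z^\star FZ .$$
Since $F^\star=\ep_1F$ and $\|F\|\le1$, the map $Z\mapsto(E-Z^\star FZ)/2$ is a contraction of the set $\{Z=\ep_1Z^\star:\|Z\|\le\delta\}$ into itself. Take $X'=X+YZ$, where $Z$ is its fixed point.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A\in\St$ with $\|A\|\le1$, and let the columns of $X$ be an orthonormal basis of $\X$. If $X^\star HX$ has $s$ distinct singular values in the open interval $(0,1)$, then
$$d(A,\X)\le13\,\res(A,\X)^{1/(s+1)} .$$
\end{theorem}

\begin{proof}
Put $\rho=\res(A,\X)$ and $\delta=\rho^{1/(s+1)}$. The choice $\Delta A=-A$ shows that $d(A,\X)\le1$, so we may assume $0<\delta\le1/10$. Let $G=X^\star HX$ and $\Lam=X^*AX$. Then $\|X\Lam-AX\|=\rho$, and
$$R:=G\Lam-\ep_2\Lam^\star G=X^\star H(X\Lam-AX)-\ep_2(X\Lam-AX)^\star HX$$
satisfies $\|R\|\le2\rho$ and $R^\star=-\ep_1\ep_2R$.

Let $g_1>\dots>g_s$ be the singular values in question, and put $g_0=1$, $g_{s+1}=0$. Let $j$ be the first index with $g_{j+1}\le\delta g_j$, and put $g=g_j$. Then $g\ge\delta^s$, so $\rho/g\le\delta$. By the normal form of $G=\ep_1G^\star$ under unitary congruence, we may choose the orthonormal basis so that
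$$G=\diag(G_1,G_2),\qquad \|G_1^{-1}\|\le1/g,\qquad\|G_2\|\le\delta g .$$
Either block may be absent. Partition $\Lam$ and $R$ accordingly, and set
$$G'=\bm{G_1&0\\0&0},\qquad \Lam'=\bm{\Lam_{11}-\frac12G_1^{-1}R_{11}&0\\ \Lam_{21}&\Lam_{22}} .$$
The symmetry of $R$ gives $G'\Lam'=\ep_2\Lam'^\star G'$. Moreover $\Lam_{12}=G_1^{-1}(R_{12}+\ep_2\Lam_{21}^\star G_2)$ has norm at most $3\delta$. Hence $\|\Lam'-\Lam\|\le4\delta$.

By Lemma \ref{lem:gram} there is $X'$ with Gram matrix $G'$ and $\|X'-X\|\le\delta$. Then $\X'=\mathfrak R(X')$ has the same dimension as $\X$, and $\|P_{\X'}-P_\X\|\le\delta$. The matrix
$$X'\Lam'-AX'=X'(\Lam'-\Lam)+(X'-X)\Lam+(X\Lam-AX)+A(X-X')$$
has norm at most $7.4\,\delta$, and $\|X'^\dagger\|\le1/0.9$. So Theorem \ref{thm:GA} gives $\Delta A\in\St$ with $(A+\Delta A)X'=X'\Lam'$ and $\|\Delta A\|\le\sqrt2\cdot7.4\,\delta/0.9<12\,\delta$.
\end{proof}

\begin{corollary}\label{cor:upper}
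Let $0<\rho\le1$. Then $\omega(\rho)\le13\rho^{1/(r+1)}$. If the form is skew-symmetric bilinear, then $\omega(\rho)\le13\rho^{1/(a+1)}$.
\end{corollary}

\begin{proof}
With $Y$ as in Lemma \ref{lem:gram}, the Gram matrix is $G=Y^*X$. The spaces $\mathfrak R(X)$ and $\mathfrak R(Y)$ meet in dimension at least $2p-n$, so at most $\min\{p,n-p\}$ singular values of $G$ differ from $1$. If the form is sesquilinear or real symmetric, then $H$ differs from a scalar matrix of modulus one by a matrix of rank $\kappa$, so at most $\kappa$ singular values differ from $1$. For the other forms $\kappa=\lfloor n/2\rfloor$. In all cases, at most $r$ singular values differ from $1$, counted with multiplicity, and so $s\le r$. If $G^T=-G$, its nonzero singular values have even multiplicity, and so $s\le a$.
\end{proof}

\section{Subspaces that require large structured perturbations}

In this section we construct pairs $(G,\Lam)$ that almost satisfy (\ref{eq:comp}) but are far from its solutions. The following lemma turns such a pair into a structured matrix and a subspace.

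\begin{lemma}\label{lem:transfer}
Let $\Lam$ and $G=\ep_1G^T$ be real matrices of order $q\le r$ with $\|G\|\le1$. Assume one of the following.
\begin{itemize}
\item[(i)] $\St=\JJ$, the form is bilinear, and $\Lam=3I+M$ with $\|M\|\le1$.
\item[(ii)] $\St=\LL$, $\Lam=\diag(3I+V,\,-3I-U^T)$ with $\|U\|,\|V\|\le1$, and $G=\bm{0&\ep_1D^T\\D&0}$.
\end{itemize}
Then there are $A\in\St$ with $\|A\|\le4$ and a subspace $\X$ of dimension $p$ such that $\res(A,\X)\le\|G\Lam-\ep_2\Lam^TG\|$, and such that the following holds if $t=d(A,\X)\le1/100$.

In case (i) there are complex matrices $M',G'$ within $50t$ of $M,G$ with $G'^T=\ep_1G'$ and $G'M'=M'^TG'$. In case (ii) there are complex matrices $U',D',V'$ within $50t$ of $U,D,V$ with $U'D'=D'V'$.
\end{lemma}

\begin{proof}
Choose $Q$ with $q$ orthonormal columns and $Q^\star HQ=0$. The columns of $Q$ and of $H^*(Q^\star)^*$ together are orthonormal. In an orthonormal basis that begins with them,
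$$H=\bm{0&I_q\\ \ep_1I_q&0}\oplus H_0 .$$
Since $0\le p-q\le n-2q$, there is $X_0\in\K^{(n-2q)\times(p-q)}$ with orthonormal columns. Put
$$A=\bm{\Lam&0\\0&\ep_2\Lam^T}\oplus0,\qquad X=\bm{I\\G/2}\oplus X_0,\qquad W=\bm{I&0}\oplus X_0^*,$$
and let $\X=\mathfrak R(X)$ and $\Lam_0=\Lam\oplus0_{p-q}$. Then $A\in\St$, $WX=I$, $WA=\Lam_0W$, and
$$G_0:=X^\star HX=G\oplus X_0^\star H_0X_0 .$$
The only nonzero block of $AX-X\Lam_0$ is $(\ep_2\Lam^TG-G\Lam)/2$, and $\|X^\dagger\|\le1$. This proves the bound on the residual.

Let $\Delta A$ and $\X'$ attain $t\le1/100$. Put $E=P_{\X'}X-X$ and $X_1=(X+E)(I+WE)^{-1}$. Then $\mathfrak R(X_1)=\X'$ and $WX_1=I$. Both $X$ and $I-XW$ have norm at most $\sqrt5/2$, so
$$\|X_1-X\|=\|(I-XW)E(I+WE)^{-1}\|\le2t .$$
Write $(A+\Delta A)X_1=X_1\Lam_1$ and $G_1=X_1^\star HX_1$. Then $\Lam_1=\Lam_0+W\Delta AX_1$, and therefore
\begin{equation}\label{eq:near}
\|\Lam_1-\Lam_0\|\le2t,\qquad\|G_1-G_0\|\le5t,\qquad G_1\Lam_1=\ep_2\Lam_1^\star G_1 .
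\end{equation}

The resolvent of $\Lam_0$ has norm at most $1$ on the circle $|z-3|=2$. Let $\Pi_0$ and $\Pi_1$ be the spectral projectors of $\Lam_0$ and $\Lam_1$ for the inside of this circle. Then $\Pi_0$ is a coordinate projector and $\|\Pi_1-\Pi_0\|\le4t/(1-2t)\le5t$. The matrix $S=I+(\Pi_1-\Pi_0)(2\Pi_0-I)$ satisfies $S\Pi_0=\Pi_1S$ and $\|S-I\|\le5t$. So $S^{-1}\Lam_1S$ commutes with $\Pi_0$, and its distance from $\Lam_0$ is at most $(2.1t+40t)/0.95\le50t$.

In case (i), let $3I+M'$ and $G'$ be the leading $q\times q$ blocks of $S^{-1}\Lam_1S$ and $S^TG_1S$. In case (ii), construct $\tilde S$ in the same way for $-\Lam_1^\star$, which is within $2t$ of $\diag(-3I-V^T,\,3I+U,\,0)$. Let $3I+V'$ be the $(1,1)$ block of $S^{-1}\Lam_1S$, let $3I+U'$ be the $(2,2)$ block of $-\tilde S^{-1}\Lam_1^\star\tilde S$, and let $D'$ be the $(2,1)$ block of $\tilde S^{-1}G_1S$. Both $S^TG_1S$ and $\tilde S^{-1}G_1S$ are within $20t$ of $G_0$, and the required equations are blocks of the transformed equation in (\ref{eq:near}).
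\end{proof}

\subsection{Lie algebras, sesquilinear forms and skew-symmetric forms}

Let $a\ge1$ and $0<\eta\le1/2$. Let $N$ be the $a\times a$ shift, so that $Ne_j=e_{j+1}$ for $j<a$ and $Ne_a=0$. Put
\begin{equation}\label{eq:krylov}
U=\tfrac{\eta}{2}(I+N),\qquad b=\eta e_1,\qquad D=\bm{b&Ub&\cdots&U^{a-1}b}.
\end{equation}
Then $\|D\|\le1$,and $UD-DN=U^ab\,e_a^T$ has norm at most $\eta^{a+1}$.

\begin{lemma}\label{lem:ctrl}
Let $U',V',b'$ be complex, at distance less than $\eta/(4a)$ from $U,N,b$ respectively. Then the vectors $U'^jb'$, $j\ge0$, span $\C^a$, and $\tr U'\ne\tr V'$.
\end{lemma}

\begin{proof}
We have $|\tr U'-\tr V'|>a\eta/2-\eta/2\ge0$. If the vectors do not span, there is a unit row vector $y$ with $yb'=0$ and $yU'=zy$. Put $\zeta=2z/\eta-1$. Then $|y_1|<1/(4a)$ and $\|y(N-\zeta I)\|<1/(2a)$. The entries of $y(N-\zeta I)$ are $y_{j+1}-\zeta y_j$, where $y_{a+1}=0$. Solve this recurrence forwards if $|\zeta|\le1$ and backwards if $|\zeta|>1$. In both cases
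$$|y_j|\le|y_1|+\sqrt a\,\|y(N-\zeta I)\|<1/\sqrt a$$
for all $j$, which contradicts $\|y\|=1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r\ge2$. Suppose that $\St=\LL$, or that the form is sesquilinear or skew-symmetric bilinear. Then
$$\omega(\rho)\ge\frac{\rho^{1/(a+1)}}{1600\,a}\qquad\text{for }0<\rho\le2^{-a-1}.$$
\end{theorem}

\begin{proof}
For a sesquilinear form $\JJ=i\LL$, and multiplication by $i$ preserves $\res$ and $d$. It is therefore enough to treat Lie algebras and skew-Hamiltonian matrices. Take $\eta=\rho^{1/(a+1)}$ in (\ref{eq:krylov}), and apply Lemma \ref{lem:transfer} with $q=2a$ and
\begin{equation}\label{eq:pair}
\Lam=\diag\big(3I+N,\ \ep_2(3I+U)^T\big),\qquad G=\bm{0&\ep_1D^T\\D&0}.
\end{equation}
Then $\res(A,\X)\le\|UD-DN\|\le\rho$. As $d(A/4,\X)\ge d(A,\X)/4$, it suffices to prove $t=d(A,\X)\ge\eta/(400a)$. Suppose otherwise, so that $\delta:=50t<\eta/(8a)$.

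\emph{Lie algebras.} We obtain $U'D'=D'V'$ with $U',D',V'$ within $\delta$ of $U,D,N$. The range of $D'$ is invariant under $U'$ and contains $b'=D'e_1$. By Lemma \ref{lem:ctrl}, $D'$ is nonsingular. So $U'$ and $V'$ are similar, although their traces differ by the same lemma.

\emph{Skew-Hamiltonian matrices.} We obtain $M',G'$ within $\delta$ of $M=\diag(N,U^T)$ and $G$, with $G'^T=-G'$ and $G'M'=M'^TG'$. Each $G'M'^k$ is skew-symmetric. As in the isotropy argument for Krylov spaces in \cite{MW}, this gives
\begin{equation}\label{eq:iso}
(M'^ie_1)^TG'M'^je_1=0\qquad(i,j\ge0).
\end{equation}
Put $K=\bm{e_1&M'e_1&\cdots&M'^{a-1}e_1}$ and $K_0=\bm{I_a&0}^T$. Telescoping $M'^j-M^j$ in each column yields
$$K-K_0=\sum_{i=0}^{a-2}M'^i(M'-M)K_0(N^T)^{i+1},\qquad \|K-K_0\|\le(1+\delta)^a-1<\tfrac12 .$$
Hence $\mathfrak R(K)$ is the range of $\bm{I\\Z}$ for some $Z$ with $\|Z\|\le1$. Its annihilator $\mathcal Y=\ker K^T$ is the range of $\bm{-Z^T\\I}$. Since $M$ is block diagonal, the matrices
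$$V'=\bm{I&0}M'\bm{I\\Z},\qquad U'=\bm{0&I}M'^T\bm{-Z^T\\I}$$
are within $\sqrt2\,\delta<\eta/(4a)$ of $N$ and $U$.

By (\ref{eq:iso}), all the vectors $w_j=G'M'^je_1=(M'^T)^jG'e_1$ lie in $\mathcal Y$. Their lower halves are therefore $U'^jb'$, where $b'$ is the lower half of $G'e_1$ and $\|b'-b\|\le\delta$. By Lemma \ref{lem:ctrl} the $w_j$ span $\mathcal Y$. Consequently $\mathcal Y$ is invariant under $M'^T$, and $\mathfrak R(K)$ is invariant under $M'$. The two restrictions are represented by $U'$ and $V'$. The matrix $G'$ intertwines them and maps $\mathfrak R(K)$ onto $\mathcal Y$, which has the same dimension. Again $U'$ and $V'$ are similar, a contradiction.
\end{proof}

\begin{corollary}\label{cor:ham}
For Hamiltonian or skew-Hamiltonian matrices with $r\ge2$,
$$\frac{\rho^{1/(a+1)}}{1600\,a}\le\omega(\rho)\le13\rho^{1/(a+1)}\qquad(0<\rho\le2^{-a-1}).$$
Thus $\theta=1/(a+1)$. Moreover, for $0<\rho\le1/4$ the supremum of $\omega(\rho)$ over all $n$ and $p$ is at least $1/(3200\log_2(1/\rho))$.
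\end{corollary}

\begin{proof}
Combine Corollary \ref{cor:upper} and Theorem \ref{thm:lower}. For the last assertion take $a=\lceil\log_2(1/\rho)\rceil-1$, $p=2a$ and $n=4a$. Then $\omega(\rho)\ge\omega(2^{-a-1})\ge1/(3200a)$.
\end{proof}

\subsection{Jordan algebras of symmetric bilinear forms}

It remains to treat $\star=T$ and $\ep_1=\ep_2=1$. Here we have neither the separation of the eigenvalues $\lambda$ and $-\lambda$ nor the isotropy (\ref{eq:iso}). Instead we obtain $G$ as a Bezoutian of the following polynomial vectors.

\begin{definition}
Let $2\le j\le h$, and let $\F$ be a real vector space of dimension $2m$ with a nondegenerate skew-symmetric form $[\cdot,\cdot]$. A \emph{$(j,h)$-tower} is a list $y_1,\dots,y_m\in\F[z]$ of degrees $j\le\ell_1\le\dots\le\ell_{m-2}<\ell_{m-1}=\ell_m=h$ with the following properties.
\begin{itemize}
\item[(T1)] The leading coefficients are linearly independent.
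\item[(T2)] $[y_i(z),y_k(z)]=0$ for $i<k$, except that $[y_{m-1}(z),y_m(z)]=1$.
\item[(T3)] Let $j<\ell\le h$. If $v\in\F[z]$ has degree at most $\ell-3$ and $[y_i,v]=0$ whenever $\ell_i<\ell$, then $v=\sum_ic_iy_i$ with polynomials $c_i$ of degree at most $\ell-3-\ell_i$.
\end{itemize}
\end{definition}

Property (T3) says that the vectors of degree less than $\ell$ and the top three coefficients of a vector of degree $\ell$ determine that vector, up to multiples of the earlier ones.

\begin{lemma}\label{lem:tower}
For every $h\ge2$ there is a $(2,h)$-tower with $\sum_i\ell_i\le5\,(2h-3)!!$.
\end{lemma}

\begin{proof}
Let $u_1,u_2,v_1,v_2$ be a symplectic basis of $\R^4$ with $[u_i,v_k]=\delta_{ik}$. The two vectors $z^hu_1+u_2$ and $-v_1+(z^h+1)v_2$ form an $(h,h)$-tower. We show how to pass from a $(j+1,h)$-tower $y_1,\dots,y_m$ in $\F$ to a $(j,h)$-tower.

Let $\mathcal P$ be the space of real polynomials of degree at most $2j-2$ in a new variable $s$. It carries the classical apolar form
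$$\langle f,g\rangle=\frac{(-1)^{j-1}}{((j-1)!)^2}\sum_{i=0}^{2j-2}(-1)^if^{(i)}(z)\,g^{(2j-2-i)}(z).$$
Differentiation shows that the right side does not depend on $z$. The form is symmetric, and its matrix in the basis $(s-z)^i$ is antidiagonal and nonsingular. So $\tilde\F=\mathcal P\otimes\F$ carries a nondegenerate skew-symmetric form, and for each $z$ the following hold in $\tilde\F$. The multiples of $(s-z)^j$ have the multiples of $(s-z)^{j-1}$ as their orthogonal complement, and
\begin{equation}\label{eq:apolar}
\big[(s-z)^{j-1}f(s),\,(s-z)^{j-1}g(s)\big]=[f(z),g(z)] .
\end{equation}

In $y_i(z)$ replace each power $z^k$ by $s^{\min\{k,j-1\}}z^{k-\min\{k,j-1\}}$, and call the result $g_i(s,z)$. Then $g_i(z,z)=y_i(z)$. The new tower consists of the vectors
$$(s-z)^js^ku\qquad\text{and}\qquad\tilde y_i=(s-z)^{j-1}g_i(s,z),$$
where $0\le k\le j-2$, $u$ runs through a basis of $\F$, and $1\le i\le m$. There are $(2j-1)m=\frac12\dim\tilde\F$ of them, and their degrees in $z$ are $j$ and $\ell_i$. Their leading coefficients are $\pm s^ku$ and $\pm s^{j-1}$ times the leading coefficient of $y_i$. This gives (T1), and (\ref{eq:apolar}) gives (T2).

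Let $v$ be as in (T3) for the new list. It is orthogonal to the vectors of degree $j$, so $v=(s-z)^{j-1}g(s,z)$ with $\deg_sg\le j-1$ and $\deg_zg\le\ell-j-2$. If $\ell=j+1$, then $v=0$. Otherwise $g(z,z)$ has degree at most $\ell-3$, and by (\ref{eq:apolar}) it is orthogonal to the $y_i$ with $\ell_i<\ell$. By (T3) for the old tower, $g(z,z)=\sum c_iy_i$ with $\deg c_i\le\ell-3-\ell_i$. Hence
$$v-\sum c_i\tilde y_i=(s-z)^jf(s,z),\qquad\deg_sf\le j-2,\quad\deg_zf\le\ell-3-j .$$
This proves (T3).

The $(j,h)$-tower has $m_j$ vectors, where $m_h=2$ and $m_j=(2j-1)m_{j+1}$. So $m_2=2\,(2h-3)!!$, and the degrees in the $(2,h)$-tower add up to
$$m_2+\sum_{j=2}^hm_j\le m_2\left(1+1+\tfrac13+\tfrac19+\cdots\right)=5\,(2h-3)!! .\qedhere$$
\end{proof}

\begin{theorem}\label{thm:sym}
Let $\St$ be the Jordan algebra of a symmetric bilinear form. If $h\ge2$ and $r\ge5\,(2h-3)!!$, then $\liminf_{\rho\to0}\omega(\rho)/\rho^{1/h}>0$.
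\end{theorem}

\begin{proof}
\emph{Step 1: construction of the pair.} Take the tower of Lemma \ref{lem:tower} and put $q=\sum\ell_i\le r$. By (T1) and (T2) its leading coefficients span a Lagrangian subspace. So we may assume that they are the last $m$ unit vectors of $\F=\R^{2m}$, and that $[u,v]=u^TJv$ with $J=\bm{0&-I\\I&0}$.

Let $Z(z)=\diag(z^{\ell_1},\dots,z^{\ell_m})$, and let $\Psi(z)$ be the block diagonal $q\times m$ matrix with blocks $(1,z,\dots,z^{\ell_i-1})^T$. Let $M_0$ be the direct sum of upper triangular nilpotent Jordan blocks of orders $\ell_i$. Let the columns of $B$ be the last unit vectors of these blocks. Then $(zI-M_0)\Psi(z)=BZ(z)$. For $L\in\C^{m\times q}$ and $G=G^T\in\C^{q\times q}$ put
$$M=M_0-BL,\qquad Y_{L,G}(z)=\bm{B^TG\Psi(z)\\Z(z)+L\Psi(z)} .$$
Since $(zI-M)\Psi(z)=B(Z(z)+L\Psi(z))$, we have
\begin{equation}\label{eq:bez}
Y_{L,G}(z)^TJY_{L,G}(w)=\Psi(z)^T\big((z-w)G+GM-M^TG\big)\Psi(w).
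\end{equation}

For small $\eta>0$, let $Y(z)$ have the columns $\eta^{\ell_i}y_i(z/\eta)$. Its upper half is $C\Psi(z)$ and its lower half is $Z(z)+L\Psi(z)$, with real $C,L=O(\eta)$. By (T2), $Y(z)^TJY(z)=\eta^{2h}E$, where $E$ is a fixed skew-symmetric matrix of norm one. Following the construction of generalized Bezoutians \cite{AJ}, divide by $z-w$ to obtain a real matrix $G=O(\eta)$ with
$$Y(z)^TJY(w)-\eta^{2h}E=(z-w)\Psi(z)^TG\Psi(w).$$
Transposing and interchanging $z$ and $w$ shows that $G=G^T$. Comparing the coefficients of $z^{\ell_i}$ in row $i$ gives $C=B^TG$. Thus $Y=Y_{L,G}$, and (\ref{eq:bez}) gives $\|GM-M^TG\|=\eta^{2h}$.

Apply Lemma \ref{lem:transfer}(i) to $M/2$ and $G$. The residual is at most $\eta^{2h}$, so it suffices to show that $\liminf_{\eta\to0}d(A,\X)/\eta^2>0$. Suppose not. Then along a sequence $\eta\to0$ there are $M'=M+o(\eta^2)$ and symmetric $G'=G+o(\eta^2)$ with $G'M'=M'^TG'$.

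\emph{Step 2: return to polynomials.} The map $(S,L)\mapsto S(M_0-BL)S^{-1}$ is a submersion at $(I,0)$, as in Arnold's theory of versal deformations \cite{Arn}. Indeed, a matrix $W$ that is trace-orthogonal to the range of its derivative satisfies $WM_0=M_0W$ and $WB=0$. The columns of the matrices $M_0^kB$ span $\C^q$, so $W=0$. Therefore
$$M'=S(M_0-BL')S^{-1},\qquad S=I+o(\eta^2),\quad L'=L+o(\eta^2).$$
Put $Y'=Y_{L',\,S^TG'S}$. Its coefficients differ from those of $Y$ by $o(\eta^2)$, and $Y'(z)^TJY'(z)=0$ by (\ref{eq:bez}). Let $y_i'(z)$ be column $i$ of $\eta^{-\ell_i}Y'(\eta z)$. The $y_i'$ have degree $\ell_i$ and are pairwise orthogonal. For $k\ge\ell_i-2$, the coefficient of $z^k$ in $y_i'$ tends to that in $y_i$. We have no useful bound on the lower coefficients yet.

\emph{Step 3: the lower coefficients.} We show by induction on the degree that the $y_i'$ can be modified, keeping these properties, so that $y_i'\to y_i$. For $\ell_i=2$ this holds already. Assume it for all $\ell_i<\ell$, where $3\le\ell\le h$.

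Let $\mathcal V$ be the space of complex polynomial vectors of degree at most $\ell-3$. Let $\mathcal N\subset\mathcal V$ consist of the sums $\sum c_iy_i$ with $\deg c_i\le\ell-3-\ell_i$, and fix a complement $\mathcal C$ of $\mathcal N$ in $\mathcal V$. Define $\mathcal N'$ in the same way from the $y_i'$. By the induction hypothesis, $\mathcal V=\mathcal N'+\mathcal C$ for small $\eta$.

For $\ell_k=\ell$ write $y_k'=y_k+u+v$, where $u\to0$ and $v\in\mathcal V$. Subtracting an element of $\mathcal N'$ from $y_k'$ preserves orthogonality and the top three coefficients. So we may assume $v\in\mathcal C$. For $\ell_i<\ell$, (T2) gives
$$[y_i',v]=-[y_i',\,y_k+u]\longrightarrow0 .$$
The linear maps $v\mapsto([y_i',v])_{\ell_i<\ell}$ on $\mathcal C$ converge to a map that is injective by (T3). Hence $v\to0$, which completes the induction.

Now $1=[y_{m-1},y_m]=\lim[y_{m-1}',y_m']=0$, a contradiction.
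\end{proof}

The last question in Problem (P) can now be answered for all the classes at once.

\begin{corollary}
Consider any family of pairs $(\St,p)$. There is $\alpha>0$ such that $\omega(\rho)=O(\rho^\alpha)$ for every member, with a constant that may depend on the member, if and only if $r$ is bounded on the family. In that case there is such an $\alpha$ for which $\omega(\rho)\le13\rho^\alpha$ holds for all members and all $0<\rho\le1$.
\end{corollary}

\begin{proof}
If $r$ is bounded, use Corollary \ref{cor:upper}. Every class is covered by Theorem \ref{thm:lower} or Theorem \ref{thm:sym}, and these show that $\theta\to0$ as $r\to\infty$.
\end{proof}

\section{Examples}

The figures in the following examples come from the proofs above and involve no floating point computation.

\begin{example}
Take $a=52$, $\eta=1/2$ and $\ep_1=\ep_2=-1$ in (\ref{eq:krylov}) and (\ref{eq:pair}). Put
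$$H=\bm{0&I\\-I&0},\qquad A=\frac14\bm{\Lam&0\\0&-\Lam^T},\qquad\X=\mathfrak R\left(\bm{I\\G/2}\right).$$
Then $A$ is a real Hamiltonian matrix of order $208$ with $\|A\|\le1$. The proof of Theorem \ref{thm:lower} gives
$$\res(A,\X)\le2^{-53},\qquad d(A,\X)\ge\frac1{3200\cdot52}>6\times10^{-6}.$$
The residual is no larger than the unit roundoff of double precision. Nevertheless, the structured error is more than $500$ times the square root of the residual.
\end{example}

\begin{example}
The formula $\theta=1/(a+1)$ does not extend to sesquilinear forms. Let $n=4$, $p=2$, $H=\bm{0&I\\I&0}$ and $\St=\JJ$, so that $r=2$. Put
$$\Lam=\bm{0&-\eta\\1&i\eta},\qquad G=\bm{\eta&0\\0&-\eta^2},\qquad A=\bm{\Lam&0\\0&\Lam^*},\qquad\X=\mathfrak R\left(\bm{I\\G/2}\right).$$
Since $G\Lam-\Lam^*G=\diag(0,-2i\eta^3)$, we have $\res(A,\X)\le\eta^3$.

Suppose that $d(A,\X)=o(\eta)$ along a sequence $\eta\to0$. As in (\ref{eq:near}), we obtain $\Lam_1=\Lam+o(\eta)$ and $G_1=G+o(\eta)$ with $G_1\Lam_1=\Lam_1^*G_1$. The matrix $\Lam_1$ has trace $i\eta+o(\eta)$ and determinant $\eta+o(\eta)$. Its eigenvalues are $\pm i\sqrt\eta\,(1+o(1))$, so neither is real. They are not conjugate either, because the trace is not real. Thus $\Lam_1$ and $\Lam_1^*$ have no common eigenvalue, which forces $G_1=0$, a contradiction. Together with Corollary \ref{cor:upper} this gives $\theta=1/3=1/(r+1)$.
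\end{example}

\noindent{\bf Conclusion.}
A subspace with a small residual is close to an exact invariant subspace of a nearby structured matrix, but the H\"older exponent of this statement tends to zero as $\min\{p,n-p,\kappa\}$ grows. For Hamiltonian and skew-Hamiltonian matrices we have found the exponent exactly. We have not found its exact value in general for the other classes, and for Jordan algebras of symmetric bilinear forms our bounds $1/(r+1)$ and $O(\log\log r/\log r)$ are far apart. We also leave open whether $\omega(\rho)$ tends to zero uniformly in $n$ and $p$. By Corollary \ref{cor:ham}, it cannot do so faster than $1/\log(1/\rho)$.

\end{document}
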